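# Tight Regret via Indistinguishable Reward Trees in Bandits with Stateful Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner who stops following a finite-state policy no longer knows which state that policy would be in. Feige, Koren and Tennenholtz (FOCS 2014) showed that the minimax regret against a fixed number of such policies lies between $\Omega(T/\log^{3/2}T)$ and $O(T\log\log T/\log^{1/4}T)$, and left this gap open. We show that the answer is $\Theta(T/\log T)$. More generally, the minimax regret against $K$ policies with $K$ states each is $\Theta(T\sqrt{\log K}/\log T)$ throughout the range $3\le K\le T^{c/(\log\log T)^2}$. The lower bound uses an oblivious adversary and already holds in their three-route commute example. It rests on two reward distributions that give every learner exactly the same law of observations, although the best policy earns noticeably more under one of them. The upper bound repeatedly improves a given strategy by comparing new rewards with a mirror image of its own past rewards.

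## 1 Introduction

Standard guarantees for adversarial bandits assume that the advice of every reference policy is available in every round (Auer et al., 2002). This fails when a policy reacts to its own rewards. After one deviation, the learner misses a reward that the policy would have seen, and can no longer simulate it. Feige, Koren and Tennenholtz (2014), abbreviated FKT below, formalized this problem. For $k$ policies with $S$ states they achieved regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$. They also proved a lower bound of $\Omega(T/\log^{3/2}T)$ for $k=S=3$. We know of no published improvement of either bound.

We determine the rate. Let $\mathcal R(T,K)$ be the worst-case minimax regret against at most $K$ policies with at most $K$ states each. For an absolute constant $c>0$ and all large $T$,
$$
\mathcal R(T,K)=\Theta\!\left(\frac{T\sqrt{\log K}}{\log T}\right)
\qquad\text{whenever }3\le K\le T^{c/(\log\log T)^2}.
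$$

The lower bound of FKT adapts the multiscale random walk of Dekel et al. (2014). It uses two reward sequences at a constant distance, and a learner who deviates moves between them according to a fixed law. We keep the tree-indexed noise, and we keep FKT's device of rewards that point to a randomly relabeled next action. In our construction, however, both the distance and the law of a deviation depend on a hidden state, and their observable effects cancel exactly. The cancellation is a change of basis, as in the theory of equivalent hidden Markov models (Ito et al., 1992). It takes place for a twisted product of the type introduced by Groenewold (1946) and Moyal (1949). Our algorithm chooses a random time scale, as do FKT and work on selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Its errors cancel across scales because they form a Hilbert transform. Appendix A compares the guarantees.

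The lower bound starts from a family of matrix-valued functions that is closed under the twisted product (Lemma 3.3). Ten moment identities suffice to reproduce this product by averaging (Lemma 3.4), and they can be met by a probability distribution (Proposition 4.3). The resulting random tree hides its root state (Theorem 4.5), which gives the lower bound (Theorem 5.3). For the upper bound, we reduce the average regret of any strategy by a constant factor at a controlled cost in horizon (Proposition 6.3), and iterate (Theorem 6.4).

The contributions are:

- An $\Omega(T/\log T)$ lower bound for three reactive policies on three actions, and an $\Omega(T\sqrt{\log K}/\log T)$ bound in general.
- A matching algorithm, whose dependence on the size of the policy class is $\sqrt{\log K}$ instead of polynomial.
- The minimax rate $\Theta(T/\log T)$ for every fixed $k,S\ge3$.

## 2 Preliminaries

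This section recalls the model of FKT and fixes conventions.

An oblivious adversary fixes rewards $r_1,\dots,r_T:[n]\to[0,1]$. In round $t$ the player picks an action $X_t\in[n]$, possibly at random, and observes only $r_t(X_t)$. A *stateful policy* has a finite state set, an initial state, a map from states to actions, and a map from (state, reward) pairs to states. The player is given a set $\Pi$ of such policies. Let $X_t^\pi$ be the action of $\pi$ in round $t$ when $\pi$ is followed from the start. The regret is
$$
\max_{\pi\in\Pi}\sum_{t=1}^T r_t(X_t^\pi)-\mathbb E\sum_{t=1}^T r_t(X_t).
$$
The minimax regret of $\Pi$ is the infimum over players of the supremum over rewards. The quantity $\mathcal R(T,K)$ is its supremum over all $n$ and all sets of at most $K$ policies with at most $K$ states each.

A policy is *reactive* if its next action depends only on its last reward. It needs only $n$ states. FKT's *commute example* has $n=3$ and three reactive policies that differ only in their first action. After a reward $y$, they play action 1 if $|y-\frac12|\le\frac16$, action 2 if $|y-\frac12|>\frac13$, and action 3 otherwise.

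The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\hat\nu(\kappa)=\int e^{i\kappa g}\nu(g)\,dg$. Fix the probability density
$$
\nu(g)\ \propto\ \left(\frac{\sin((g+\pi)/4)}{g+\pi}\right)^4+\left(\frac{\sin((g-\pi)/4)}{g-\pi}\right)^4 .
$$
It is even and lies between two constant multiples of $(1+|g|)^{-4}$, so it has finite variance. Its transform $\hat\nu$ vanishes outside $[-1,1]$.

## 3 Modes and their twisted product

This section builds the algebra behind the lower bound. There will be two reward sequences, called *lanes*. The probability of an observation is then a product of $2\times2$ matrices indexed by lanes. Lemma 3.3 gives a family of such matrices that is closed under a twisted product. Lemma 3.4 reduces averaging within the family to ten moments.

**Definition 3.1 (Hidden state).** A hidden state is a point $s=(w,u,v)$. Its lane coordinates are
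$$
(w_1,u_1,v_1)=(w,u,v),\qquad (w_2,u_2,v_2)=(1-w,-u,-v).
$$
The weight of lane $e$ is $a_e(s)=w_e+u_e$. For real or complex $\theta$, set
$$
R_\theta s=(w,\ u\cos\theta-v\sin\theta,\ u\sin\theta+v\cos\theta).
$$
Given a parameter $\tau$, write $a_e^\pm=a_e(R_{\pm i\tau}s)$, $p^\pm=a_1^\pm$ and $\chi=2i\sinh\tau$. Thus
$$
a_e^\pm=w_e+u_e\cosh\tau\mp iv_e\sinh\tau,\qquad a_e^-=a_e^++\chi v_e,\qquad a_1^\pm+a_2^\pm=1. \tag{1}
$$

Let $o=(\frac12,0,0)$ and $r=\frac1{20}$, and let $\mathcal B\subset\mathbb R^3$ be the closed ball of radius $r$ about $o$. Within distance $2r$ of $o$, both weights lie in $(\frac13,\frac23)$. We only use small $\tau$ and complex points close to this region, so no denominator below vanishes.

**Definition 3.2 (Mode).** A *form* is a pair of functions $\varphi_e(s)=c_0w_e+c_1u_e+c_2v_e$, $e=1,2$, with common complex coefficients. In particular $\varphi_1+\varphi_2=c_0$. For a form $\varphi$ and $\lambda\in\mathbb C$, define the matrix
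$$
N^\tau_{\varphi,\lambda}(s)(e,f)=\bigl(\varphi_e(s)+\lambda\mathbf 1\{e=f\}\bigr)\frac{a_f^-}{a_e^+}.
$$
For a fixed small $\varepsilon>0$, a *mode of frequency* $\kappa$ is a function $(x,s)\mapsto e^{i\kappa x}N^{\varepsilon\kappa}_{\varphi,\lambda}(s)$.

Two examples will describe the game. The matrix with entries $a_f(s)$, which redraws the lane, is a mode of frequency zero. The matrix $N^\tau_{0,1}$ is diagonal, with entries
$$
h_e(s)=a_e^-/a_e^+=1+\chi v_e/a_e^+ . \tag{2}
$$
For real $s$ and $\tau$ we have $|h_e(s)|=1$.

**Lemma 3.3 (Twisted product).** Given $\tau_1,\tau_2,\varphi,\varphi',\lambda,\lambda'$, there is a form $\varphi''$ such that, for all $s$,
$$
N^{\tau_1}_{\varphi,\lambda}(R_{i\tau_2}s)\,N^{\tau_2}_{\varphi',\lambda'}(R_{-i\tau_1}s)=N^{\tau_1+\tau_2}_{\varphi'',\lambda\lambda'}(s).
$$

An adversary cannot rotate by an imaginary angle. It can, however, draw a random real state that has suitable moments. Put $P=p^+(1-p^+)$, and for $\gamma>0$ define
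$$
\Phi_\tau(s)=\Bigl(1,\ p^-,\ \frac u{p^+},\ \frac u{1-p^+},\ \frac{up^-}{p^+},\ \frac{uv}P,\ \frac v{p^+},\ \frac v{1-p^+},\ \frac{vp^-}{p^+},\ \frac{v^2}P\Bigr),
$$
$$
\Psi_\tau(s)=\Phi_\tau(s)+\gamma\,\bigl(-\chi^2,\ -\chi^2p^-,\ 0,\ 0,\ 0,\ 0,\ \chi,\ -\chi,\ \chi p^-,\ 1\bigr).
$$

**Lemma 3.4 (Ten moments suffice).** Given $\tau$, $\gamma$ and a form $\varphi$, there is a form $\tilde\varphi$ with the following property. If finitely many complex weights $\omega_j$ and points $s_j,s$ satisfy $\sum_j\omega_j\Phi_\tau(s_j)=\Psi_\tau(s)$, then for every $\lambda$,
$$
\sum_j\omega_jN^\tau_{\varphi,\lambda}(s_j)=N^\tau_{\tilde\varphi,\lambda}(s).
$$

The term in $\gamma$ allows the last moment to grow. This freedom is what permits positive weights in the next section.

## 4 Realizing the product by random transitions

This section turns the algebra into a random tree. Lemma 4.1 converts frequency-dependent weights into a probability distribution, and Lemma 4.2 provides positive weights to perturb. Proposition 4.3 combines them into one transition. Theorem 4.5 shows that iterating it hides the root state.

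Let $\mathbb D=\{(\kappa,\kappa')\in\mathbb C^2:|\kappa|,|\kappa'|\le3\}$. A product containing $\hat\nu(\kappa)$ is read as zero when $|\kappa|>1$.

**Lemma 4.1 (Positive realization).** There is $c_*>0$ with the following property. Let $\omega_j$ be finitely many functions holomorphic near $\mathbb D$, and suppose that:

1. $\sum_j\omega_j(0,0)=1$;
2. $\omega_j(-\kappa,-\kappa')=\overline{\omega_j(\kappa,\kappa')}$ for real arguments;
3. $|\omega_j-\omega_j^0|\le c_*\omega_j^0$ on $\mathbb D$, for some numbers $\omega_j^0>0$.

Then there are real random variables $g,g'$ and a random index $I$ such that, for all real $\kappa,\kappa'$,
$$
\mathbb E\bigl[e^{i(\kappa g+\kappa'g')}\mathbf 1\{I=j\}\bigr]=\hat\nu(\kappa)\hat\nu(\kappa')\,\omega_j(\kappa,\kappa').
$$

Absorbing a Fourier perturbation into a heavy-tailed density is a familiar device in deconvolution lower bounds (Fan, 1991).

**Lemma 4.2 (Jumps and drift).** There are a radius $r'\in(r,2r]$ and a finite set $Z\subset\mathcal B$, with $\{\Phi_0(z):z\in Z\}$ spanning $\mathbb R^{10}$, for which the following holds. Every real $s$ with $|s-o|\le r'$ admits numbers $\beta_z\in[c,C]$ and a vector $b\in\mathbb R^3$, $|b|\le C$, such that
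$$
\sum_{z\in Z}\beta_z\bigl(\Phi_0(z)-\Phi_0(s)\bigr)+D\Phi_0(s)\,b=\mathbf e,\qquad \mathbf e=(0,\dots,0,1).
$$

**Proposition 4.3 (Exact transition).** There are constants $L,C_1,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\gamma=L\varepsilon^2$. For every real $s$ with $|s-o|\le r'$, there is a real random triple $(g,g',s')$, with $s'$ finitely supported, satisfying:

1. For $\kappa,\kappa'\in[-1,1]$,
$$
\mathbb E\bigl[e^{i(\kappa g+\kappa'g')}\Phi_{\varepsilon\kappa}(s')\bigr]=\hat\nu(\kappa)\hat\nu(\kappa')\,\Psi_{\varepsilon\kappa}(R_{i\varepsilon\kappa'}s).
$$
For all other real $\kappa,\kappa'$, we have $\mathbb E[e^{i(\kappa g+\kappa'g')}F(s')]=0$ for every function $F$.
2. With probability at most $C_1\varepsilon^2$, the state *jumps* to a point of $\mathcal B$. Otherwise, $s'$ is a real rotation of a point within distance $C_1\varepsilon^2$ of $s$.

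**Definition 4.4 (Labeled tree).** Let $\eta\in(0,1)$ satisfy $C_1\eta\le r'-r$. Let $J$ be large and put $\varepsilon=\sqrt{\eta/J}$. Each node of the complete binary tree of depth $J$ receives a label $(x,s)$.

The root has a prescribed state $s\in\mathcal B$. Its offset $x$ is drawn together with a *spare lane* $\zeta\in\{1,2\}$ so that
$$
\mathbb E\bigl[e^{i\kappa x}\mathbf 1\{\zeta=e\}\bigr]=\hat\nu(\kappa)\bigl(3a_e(R_{i\varepsilon\kappa}s)-1\bigr). \tag{3}
$$
A node labeled $(x,s)$ draws two fresh independent copies $(g_1,g_1',s_1)$ and $(g_2,g_2',s_2)$ of the transition from $s$. Its left and right children are labeled
$$
(x+g_1-g_2',\ s_1)\qquad\text{and}\qquad(x+g_2+g_1',\ s_2).
$$

The law (3) exists by Lemma 4.1, since $3a_e-1$ is bounded away from zero on $\mathcal B$. Real rotations preserve the distance to $o$. Every state therefore stays within distance $r+JC_1\varepsilon^2\le r'$ of $o$, and the tree is well defined.

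**Theorem 4.5 (The root state is hidden).** Assign to each leaf a mode with frequency in $[-1,1]$. Let $M_1,\dots,M_{2^J}$ be their values at the leaf labels, from left to right. Let $e$ be a uniformly chosen entry of the list $(1,2,\zeta)$. Then
$$
\mathbb E\sum_f(M_1M_2\cdots M_{2^J})(e,f)
$$
does not depend on the root state $s\in\mathcal B$.

## 5 An oblivious lower bound

This section embeds labeled trees in the bandit game. Proposition 5.2 shows that the player's observations do not depend on the root state. Theorem 5.3 then compares two root states. The case $m=1$ below is the commute example, and larger $m$ produces the factor $\sqrt{\log K}$.

**Definition 5.1 (Reward distribution $\mathcal D_s$).** Let $J=\lceil\log_2(2T)\rceil$ and $1\le m\le J$. Put $\kappa_0=(mJ)^{-1/2}$ and $\tau_0=\varepsilon\kappa_0$. Take $m$ independent labeled trees with root state $s$. A *lane* is now an element of $\{1,2\}^m$, and a *slot* is an element of $\{1,2,*\}^m$. Given the trees, make the following draws independently.

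- **Signs.** Let $(x^l,s^l)$ be the label of leaf $2t-1$ in tree $l$. In round $t$, lane $k$ has a sign $\sigma_t(k)\in\{\pm1\}$ with mean
$$
\mu_t(k)=\operatorname{Im}\prod_{l=1}^m e^{i\kappa_0x^l}h_{k_l}(s^l),
$$
where $h$ is taken at $\tau=\tau_0$.
- **Spares.** In round 1, tree $l$ uses the spare lane drawn at its root. In round $t+1$, its spare equals $e$ with probability $3a_e-1$, evaluated at its leaf $2t$. A slot *shows* the lane obtained by replacing each $*$ with the current spare of that coordinate.
- **Relabeling.** For $t\le T+1$, let $\pi_t$ be a uniform bijection from slots to the action set $[3^m]$.

Fix distinct numbers $\alpha_1,\dots,\alpha_{3^m}\in[\frac1{12},\frac12]$. If a slot shows lane $k$ in round $t$, its action under $\pi_t$ has reward
$$
\tfrac12+\sigma_t(k)\,\alpha_{\pi_{t+1}(k)},
$$
where $k$ is regarded as a slot without stars.

There are $3^m$ reactive reference policies, one for each first action. Each plays $j$ after a reward at distance $\alpha_j$ from $\frac12$. The policy that starts with $\pi_1(k)$ follows lane $k$ forever. For $m=1$ and $(\alpha_1,\alpha_2,\alpha_3)=(\frac1{12},\frac5{12},\frac14)$, the policies of the commute example act in exactly this way.

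**Proposition 5.2 (Exact indistinguishability).** For every player, the joint law of its actions and observed rewards under $\mathcal D_s$ is the same for all $s\in\mathcal B$.

At $s=o$ the lanes have nearly equal means, so no player can earn much more than $T/2$. At $s=(\frac12,0,r)$ one lane does earn more. The player earns the same in both cases.

**Theorem 5.3 (Lower bound).** For all large $T$ and all $3\le K\le T$,
$$
\mathcal R(T,K)\ge c\,\frac{T\sqrt{\log K}}{\log T}.
$$
Reactive policies suffice. In particular, the commute example has minimax regret $\Omega(T/\log T)$.

## 6 A matching algorithm

This section proves the upper bound, with notation independent of Sections 3–5. Lemma 6.2 controls the error of predicting rewards by their mirror image. Proposition 6.3 uses it to improve any strategy. Theorem 6.4 iterates the improvement, and Corollary 6.5 states the minimax rate.

**Definition 6.1 (Trajectory game).** An instance on $Q\ge2$ states fixes a reward in $[0,1]$ and a successor state for every round and state. The player picks a state, earns its reward, and learns that reward and the successor. A *trajectory* starts at any state and always moves to the successor. A strategy for horizon $\ell$ has *deficit* $A$ if, on every instance, its expected average reward is at least that of every trajectory minus $A$.

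Taking (policy, state) pairs as states reduces the problem of Section 2 to this game with $Q\le K^2$. Each reference policy becomes a trajectory.

**Lemma 6.2 (Mirror errors).** Let $b:\mathbb Z\to[0,1]$ have period $U$, and let $L_1<E_1\le L_2<E_2\le\cdots$ be powers of two. Set
$$
H_n(s)=\max_{L_n\le a<E_n}\Bigl|\sum_{j=L_n}^a\frac{b(s+j)-b(s-j)}j\Bigr|.
$$
Then $\sum_n\frac1U\sum_{s=1}^UH_n(s)^2\le C_0^2$ for an absolute constant $C_0$.

This is a discrete form of the oscillation inequality of Campbell et al. (2000). For completeness we prove it by the usual split into long and short oscillations (see Jones et al., 2008).

**Proposition 6.3 (Amplification).** There is an absolute $\delta>0$ with the following property. Let $N=\lceil\log_2Q\rceil$. A strategy with deficit $A\in(0,1]$ for horizon $\ell$ yields a strategy with deficit $(1-\delta)A$ for a horizon $\ell'$ satisfying
$$
\log(\ell'/\ell)\le C\left(\frac{\sqrt N}A+N\log\frac2A\right).
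$$

The new strategy mostly runs the old one. Occasionally it follows a sampled trajectory, which it abandons if the rewards fall behind the mirror image of its recent past. If sampled trajectories often pass this test, the strategy gains. If they rarely pass, the same test gives a better sampler, and a sampler can improve only $O(\log Q)$ times.

**Theorem 6.4 (Upper bound).** For all $T,K\ge2$,
$$
\mathcal R(T,K)\le CT\left(\frac{\sqrt{\log K}}{\log T}+\exp\Bigl(-c\sqrt{\log T/\log K}\Bigr)\right).
$$

**Corollary 6.5 (Minimax rate).** For all large $T$ and $3\le K\le T^{c/(\log\log T)^2}$,
$$
\mathcal R(T,K)=\Theta\bigl(T\sqrt{\log K}/\log T\bigr).
$$
For every fixed $k,S\ge3$, the worst-case minimax regret against $k$ policies with $S$ states is $\Theta(T/\log T)$.

## 7 Conclusion

We closed the gap left by FKT: losing track of the states of the reference policies costs $\Theta(T/\log T)$, and the size of the class enters through a factor $\sqrt{\log K}$. Our upper and lower bounds match only up to $K=T^{c/(\log\log T)^2}$. The lower bound does not cover two policies or two states. We also make no claim about FKT's auxiliary hidden bandit game, in which the switching law is fixed and one arm is adaptive.

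## References

- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.
- Campbell, J. T.; Jones, R. L.; Reinhold, K.; and Wierdl, M. 2000. Oscillation and variation for the Hilbert transform. *Duke Mathematical Journal* 105.
- Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014. Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- Drucker, A. 2013. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5.
- Fan, J. 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.
- Feige, U.; Koren, T.; and Tennenholtz, M. 2014. Chasing ghosts: Competing with stateful policies. *FOCS*. arXiv:1407.7635.
- Groenewold, H. J. 1946. On the principles of elementary quantum mechanics. *Physica* 12.
- Ito, H.; Amari, S.; and Kobayashi, K. 1992. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory* 38.
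- Jones, R. L.; Seeger, A.; and Wright, J. 2008. Strong variational and jump inequalities in harmonic analysis. *Transactions of the AMS* 360.
- Moyal, J. E. 1949. Quantum mechanics as a statistical theory. *Proceedings of the Cambridge Philosophical Society* 45.
- Qiao, M.; and Valiant, G. 2019. A theory of selective prediction. *COLT*.

## Appendix A: Comparison with earlier guarantees

All entries concern oblivious rewards and bandit feedback.

| Setting | FKT (2014) | This paper |
|---|---|---|
| Lower bound, commute example | $\Omega(T/\log^{3/2}T)$ | $\Omega(T/\log T)$ |
| Upper bound, fixed $k,S$ | $O(T\log\log T/\log^{1/4}T)$ | $O(T/\log T)$ |
| $k=S=K$, in the range of Corollary 6.5 | $O(KT\log\log T/\log^{1/4}T)$ | $\Theta(T\sqrt{\log K}/\log T)$ |

## Appendix B: Proofs

### B.1 Proof of Lemma 3.3

The $(e,k)$ entry of the first factor and the $(k,f)$ entry of the second are
$$
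\bigl(\varphi_e(R_{i\tau_2}s)+\lambda\mathbf 1\{e=k\}\bigr)\frac{a_k(R_{i(\tau_2-\tau_1)}s)}{a_e(R_{i(\tau_1+\tau_2)}s)}
$$
and
$$
\bigl(\varphi'_k(R_{-i\tau_1}s)+\lambda'\mathbf 1\{k=f\}\bigr)\frac{a_f(R_{-i(\tau_1+\tau_2)}s)}{a_k(R_{i(\tau_2-\tau_1)}s)}.
$$
The factors $a_k$ cancel. Sum over $k$ and use $\varphi_1'+\varphi_2'=c_0'$. This gives the claim with
$$
\varphi''=(c_0'+\lambda')\,\varphi\circ R_{i\tau_2}+\lambda\,\varphi'\circ R_{-i\tau_1}.
$$
This is a form, because a rotation acts by the same linear map on the coordinates of both lanes. ∎

### B.2 Proof of Lemma 3.4

We express each entry of $N^\tau_{\varphi,\lambda}=N^\tau_{\varphi,0}+\lambda\operatorname{diag}(h_1,h_2)$ as a linear combination of the coordinates of $\Phi_\tau$, with coefficients independent of the state. We then compute the effect of replacing $\Phi_\tau$ by $\Psi_\tau$.

By (2), $h_1=1+\chi v/p^+$ and $h_2=1-\chi v/(1-p^+)$. Each changes by $-\gamma\chi^2+\gamma\chi^2=0$.

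The forms $a^+,u,v$ are a basis, so it remains to treat these three. For $\varphi=a^+$, the entries are $p^-$ and $1-p^-$. Both are multiplied by $1-\gamma\chi^2$, so $\tilde\varphi=(1-\gamma\chi^2)a^+$.

For $\varphi=z\in\{u,v\}$, equation (1) gives
$$
N(1,1)=\frac{zp^-}{p^+},\qquad N(1,2)=\frac z{p^+}-N(1,1),
$$
$$
N(2,2)=\chi\frac{zv}P-N(1,1),\qquad N(2,1)=-\frac z{1-p^+}-N(2,2).
$$
For $z=u$ nothing changes, so $\tilde\varphi=u$. For $z=v$, the four entries change, in the order displayed, by
$$
\gamma\chi p^-,\qquad\gamma\chi(1-p^-),\qquad\gamma\chi(1-p^-),\qquad\gamma\chi p^-.
$$
Thus entry $(e,f)$ changes by $\gamma\chi a_f^-$, and $\tilde\varphi=v+\gamma\chi a^+$. ∎

### B.3 Proof of Lemma 4.1

Fix a real, even, smooth cutoff that equals 1 on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Let $k_j$ be the inverse Fourier transform of its product with $\omega_j-\omega_j^0$. By condition 2, $k_j$ is real.

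By Cauchy's estimates, each derivative of this product of order at most 12 is bounded by $Cc_*\omega_j^0$. Integration by parts gives
$$
|k_j(g,g')|\le Cc_*\omega_j^0(1+|g|)^{-6}(1+|g'|)^{-6}.
$$
Since $\nu(g-t)\le C\nu(g)(1+|t|)^4$, we obtain the pointwise bound
$$
|k_j*(\nu\otimes\nu)|\le Cc_*\omega_j^0\,\nu\otimes\nu .
$$
For small $c_*$, the function $\omega_j^0\,\nu\otimes\nu+k_j*(\nu\otimes\nu)$ is therefore nonnegative. Its transform is $\hat\nu(\kappa)\hat\nu(\kappa')\omega_j(\kappa,\kappa')$. By condition 1, these functions have total mass one. They define the joint law of $(g,g',I)$. ∎

### B.4 Proof of Lemma 4.2

Let $\Phi$ consist of the nine nonconstant coordinates of $\Phi_0$, and regard $\mathbf e$ as a vector in $\mathbb R^9$. For $s\in\mathcal B$, let $\mathcal C_s$ be the convex cone generated by the vectors $\Phi(z)-\Phi(s)$ with $z\in\mathcal B$, and the vectors $D\Phi(s)b$ with $b\in\mathbb R^3$.

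**Step 1: $\mathbf e$ is interior to $\mathcal C_s$.** Suppose not. Separation gives a nontrivial linear combination $q$ of the coordinates of $\Phi$ such that $q\ge q(s)$ on $\mathcal B$, $\nabla q(s)=0$, and the last coefficient is nonpositive.

Use the linear coordinates $(p,u,v)$, where $p=w+u$, and let $p_0$ be the value of $p$ at $s$. Then
$$
q=d_0p+uF(p)+vG(p)+\frac{d_1uv+d_2v^2}{p(1-p)},\qquad d_2\le0.
$$
Here $F$ and $G$ lie in the span of $1$, $1/p$ and $1/(1-p)$. Each is therefore a polynomial of degree at most two divided by $p(1-p)$.

The directions that point from $s$ into $\mathcal B$ include an open half-space. The Hessian of $q$ at $s$ is nonnegative on these directions. Being a quadratic form, it is positive semidefinite.

Since $q_{uu}=0$, we get $q_{uv}=0$, so $d_1=0$. Since $q_{vv}\ge0$, we get $d_2=0$. Now $q_{uu}=q_{vv}=0$, which forces $q_{up}=q_{vp}=0$. That is, $F'(p_0)=G'(p_0)=0$. The condition $\nabla q(s)=0$ then gives $F(p_0)=G(p_0)=d_0=0$. Consequently $q(s)=0$, and for some $d_3,d_4$,
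$$
q=(d_3u+d_4v)\frac{(p-p_0)^2}{p(1-p)}.
$$
This takes negative values on $\mathcal B$ unless $d_3=d_4=0$. So all coefficients of $q$ vanish, a contradiction.

**Step 2: uniformity.** For $s_0\in\mathcal B$, choose a simplex in $\mathcal C_{s_0}$ that contains $\mathbf e$ in its interior. Each vertex is represented by finitely many points $z$, nonnegative coefficients, and a vector $b$. Keep these data fixed and vary $s$. The vertices move continuously, so for $s$ near $s_0$ the simplex contains a fixed ball about $\mathbf e$.

Finitely many such neighborhoods cover $\mathcal B$, and hence cover the ball about $o$ of some radius $r'\in(r,2r]$. We obtain a finite set $Z$ and a radius $\varrho>0$ with the following property. Whenever $|s-o|\le r'$, every vector within $\varrho$ of $\mathbf e$ equals
$$
\sum_{z\in Z}\beta_z(\Phi(z)-\Phi(s))+D\Phi(s)b
$$
for some uniformly bounded $\beta_z\ge0$ and $b$.

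The coordinates of $\Phi_0$ are linearly independent on $\mathcal B$, so we may enlarge $Z$ until its images span $\mathbb R^{10}$. Finally, for a small constant $t>0$, represent the vector $\mathbf e-t\sum_{z\in Z}(\Phi(z)-\Phi(s))$ and add $t$ to every $\beta_z$. ∎

### B.5 Proof of Proposition 4.3

Take $\beta_z$ and $b$ from Lemma 4.2. Put $H=3/c_*$ and $s^\circ=s+\gamma b$. The possible outcomes are $s_\pm=R_{\pm H\varepsilon}s^\circ$ and the points of $Z$. Give them the weights
$$
\omega_\pm=\frac12\Bigl(1-\gamma\sum_z\beta_z\Bigr)\Bigl(1\pm\frac{i\kappa'}H\Bigr),\qquad
\omega_z=\gamma\beta_z+\rho_z(\kappa,\kappa').
$$
With $\tau=\varepsilon\kappa$, we will choose the corrections $\rho_z$ so that
$$
\sum_\pm\omega_\pm\Phi_\tau(s_\pm)+\sum_z\omega_z\Phi_\tau(z)=\Psi_\tau(R_{i\varepsilon\kappa'}s)\qquad\text{on }\mathbb D. \tag{4}
$$

The estimates below are uniform in $s$ and on $\mathbb D$. Their constants do not depend on $L$, provided that $\varepsilon\le L^{-2}$ and $L$ is large. Write $\partial\Phi_\tau(s)$ for the derivative of $\Phi_\tau(R_\theta s)$ at $\theta=0$. Taylor's formula gives
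$$
\frac12\sum_\pm\Bigl(1\pm\frac{i\kappa'}H\Bigr)\Phi_\tau(s_\pm)=\Phi_\tau(s^\circ)+i\varepsilon\kappa'\,\partial\Phi_\tau(s^\circ)+O(\varepsilon^2).
$$
Moreover, $\Phi_\tau=\Phi_0+O(\varepsilon)$ and $D\Phi_\tau=D\Phi_0+O(\varepsilon)$. By Lemma 4.2, the left side of (4) with all $\rho_z=0$ equals
$$
\Phi_\tau(s)+i\varepsilon\kappa'\,\partial\Phi_\tau(s)+\gamma\mathbf e+O(\varepsilon^2+\varepsilon\gamma+\gamma^2).
$$
The right side has the same expansion, because $\chi=O(\varepsilon)$. Since $\varepsilon\gamma$ and $\gamma^2$ are at most $\varepsilon^2$, the two sides differ by $O(\varepsilon^2)$.

Choose ten points of $Z$ whose images under $\Phi_0$ form a basis. For small $\varepsilon$, the matrix of their images under $\Phi_\tau$ has a bounded holomorphic inverse. Solve (4) for the corresponding ten corrections, and set the others to zero. The resulting $\rho_z$ are holomorphic, and $|\rho_z|\le C\varepsilon^2$ with $C$ independent of $L$.

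Now fix $L$ so large that $|\rho_z|\le c_*\gamma\beta_z$. This is possible because $\gamma=L\varepsilon^2$ and $\beta_z\ge c$. Then fix $\varepsilon_0$ small enough for the estimates above.

We check the conditions of Lemma 4.1. Condition 1 is the first coordinate of (4) at the origin. Condition 2 holds because every expression is a power series in $i\kappa$ and $i\kappa'$ with real coefficients. Condition 3 holds by the choices of $H$ and $L$. Lemma 4.1 and (4) prove part 1.

For part 2, the jump probability is $\sum_z\omega_z(0,0)=O(L\varepsilon^2)$, and $|s^\circ-s|=O(L\varepsilon^2)$. ∎

### B.6 Proof of Theorem 4.5

For each node, consider the conditional expectation, given its label, of the product of the matrices at its leaves. We claim that this function of the label is a mode with frequency in $[-2,2]$, whose parameters depend only on the modes assigned to the leaves. The claim holds at a leaf.

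Consider a node whose children have modes with frequencies $\kappa_1,\kappa_2$ and parameters $(\varphi,\lambda)$ and $(\varphi',\lambda')$. The two subtrees are independent given the children's labels. The children's offsets satisfy
$$
\kappa_1x_1+\kappa_2x_2=(\kappa_1+\kappa_2)x+(\kappa_1g_1+\kappa_2g_1')+(\kappa_2g_2-\kappa_1g_2').
$$
If either frequency lies outside $[-1,1]$, the expectation is zero by Proposition 4.3, and zero is a mode. Otherwise, independence of the two transitions, Proposition 4.3 and Lemma 3.4 show that it equals
$$
\hat\nu(\kappa_1)^2\hat\nu(\kappa_2)^2\,e^{i(\kappa_1+\kappa_2)x}\,
N^{\varepsilon\kappa_1}_{\tilde\varphi,\lambda}(R_{i\varepsilon\kappa_2}s)\,
N^{\varepsilon\kappa_2}_{\tilde\varphi',\lambda'}(R_{-i\varepsilon\kappa_1}s). \tag{5}
$$
By Lemma 3.3 this is a mode, which proves the claim.

Let $e^{i\kappa x}N^{\varepsilon\kappa}_{\varphi,\lambda}(s)$ be the mode at the root. By (3), $\mathbb Ee^{i\kappa x}=\hat\nu(\kappa)$ and
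$$
\mathbb E\bigl[e^{i\kappa x}\mathbf 1\{e=k\}\bigr]=\tfrac13\hat\nu(\kappa)+\tfrac13\hat\nu(\kappa)(3a_k^+-1)=\hat\nu(\kappa)a_k^+.
$$
Given $x$, the lane $e$ is independent of the rest of the tree. The expectation in the theorem is therefore
$$
\hat\nu(\kappa)\sum_{k,f}\bigl(\varphi_k(s)+\lambda\mathbf 1\{k=f\}\bigr)a_f^-=\hat\nu(\kappa)(c_0+\lambda),
$$
which does not depend on $s$. ∎

### B.7 Proof of Proposition 5.2

Let $k_t$ be the lane shown by the player's slot in round $t$. The reward reveals the sign $\sigma_t(k_t)$ and the pointer $\pi_{t+1}(k_t)$. Because $\pi_{t+1}$ is fresh, the pointer is uniform and independent of the trees, the signs, the spares and the past.

If the player follows the pointer, it *stays*, and $k_{t+1}=k_t$. Otherwise it *switches*, and its next slot is uniform among the $3^m-1$ slots other than $k_t$, whichever action it chose. The first slot is uniform.

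Treat the pointers as part of the player's random seed. For a fixed seed, a string of observed signs determines the sequence of stay and switch decisions. It thus suffices to show that, for each fixed sequence of decisions, the probability of each sign string is independent of $s$.

Given the trees, this probability is $\sum_f(G_1\cdots G_{2^J})(k_1,f)$, with the following matrices indexed by lanes.

- At leaf $2t-1$, with observed sign $\sigma$, the matrix is diagonal with entries $(1+\sigma\mu_t(k))/2$.
- At leaf $2t$, if the player switches, averaging over the spares gives the entries
$$
\frac{3^m\prod_la_{f_l}(s^l)-\mathbf 1\{k=f\}}{3^m-1},
$$
where $s^l$ is the state of that leaf in tree $l$.
- Every other matrix is the identity.

Each matrix is a fixed linear combination of tensor products of $m$ modes, one for each tree, with frequencies in $\{0,\pm\kappa_0\}$. For the first kind, this uses the fact that conjugating $h_e$ replaces $\tau_0$ by $-\tau_0$.

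Expand the product. The trees are independent, and the coordinates of $k_1$ are chosen independently as in Theorem 4.5. The expectation of each term is therefore a product of $m$ quantities covered by that theorem. None of them depends on $s$. ∎

### B.8 Proof of Theorem 5.3

Take $m=\lfloor\log_3K\rfloor$, which is at most $J$. Let $\bar\alpha\ge\frac1{12}$ be the average of the $\alpha_j$. Since pointers are uniform and independent of signs, the expected reward in a round is $\frac12+\bar\alpha\cdot(\text{expected sign})$. This holds for the player and for each lane. Let $\mathbf k=(1,\dots,1)$.

**The reference lane.** Apply (5) with the mode $e^{i\kappa_0x}N^{\tau_0}_{0,1}$ at one child and the identity at the other. Each step down a tree multiplies the expectation of $e^{i\kappa_0x}h_1(s)$ by $\hat\nu(\kappa_0)^2$. Hence, under $\mathcal D_s$,
$$
\mathbb E\mu_t(\mathbf k)=\hat\nu(\kappa_0)^{m(2J+1)}\operatorname{Im}\bigl(h_1(s)^m\bigr). \tag{6}
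$$
Since $\nu$ is even with finite variance, $\hat\nu(\kappa_0)\ge1-C/(mJ)$. For large $T$, the first factor in (6) is therefore at least an absolute constant $c'>0$.

At $s^\star=(\frac12,0,r)$, the argument of $h_1(s^\star)$ is $2\arctan(2r\sinh\tau_0)$, which lies in $[2r\tau_0,\tau_0]$. Also $m\tau_0=\sqrt{m\eta}/J\le1$. Thus, under $\mathcal D_{s^\star}$,
$$
\mathbb E\mu_t(\mathbf k)\ge c'r\,m\tau_0. \tag{7}
$$

**The player.** By Proposition 5.2, we may compute the player's reward under $\mathcal D_o$. There, (6) equals zero.

Follow the path from the root to a fixed leaf. A jump occurs with probability at most $C_1\eta$. If none occurs, the norm of $(u,v)$ starts at zero and grows by at most $C_1\varepsilon^2$ per step. Since $|v|\le1$ always, $\mathbb E|v|\le2C_1\eta$ at every leaf.

By (2), $|h_1-h_2|\le C\tau_0|v|$. All factors in the definition of $\mu_t$ have modulus one, so
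$$
\max_k\mu_t(k)\le\mu_t(\mathbf k)+C\tau_0\sum_{l=1}^m|v^l|.
$$
Given the trees, the lane $k_t$ is independent of the signs of round $t$. Therefore
$$
\mathbb E\sigma_t(k_t)\le\mathbb E\max_k\mu_t(k)\le C'\eta\,m\tau_0, \tag{8}
$$
where $C'$ does not depend on $\eta$.

**Comparison.** Fix $\eta$ so small that $C'\eta\le c'r/2$. Some reference policy follows lane $\mathbf k$. By (7) and (8), the regret of every player, averaged over $\mathcal D_{s^\star}$, is at least
$$
\frac T{12}\cdot\frac{c'r}2\cdot\frac{\sqrt{m\eta}}J\ \ge\ c\,\frac{T\sqrt{\log K}}{\log T}.
$$
For each player, some fixed reward sequence attains at least this average. Taking $m=1$ gives the statement about the commute example. ∎

### B.9 Proof of Lemma 6.2

We use the normalized $\ell^2$ norm over one period, so $\|b\|\le1$. For an integer interval $I$, let
$$
S_I(s)=\sum_{j\in I}\frac{b(s+j)-b(s-j)}j.
$$
The Fourier multiplier of $b\mapsto S_I$ is $2i\sum_{j\in I}\sin(j\xi)/j$, for $|\xi|\le\pi$. Put $I_k=[2^k,2^{k+1})$ and $\psi_k=\min\{2^k|\xi|,(2^k|\xi|)^{-1}\}$.

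For $I\subseteq I_k$, the multiplier has modulus at most $2|I|/2^k$. It is also at most $C\psi_k$, by $|\sin j\xi|\le j|\xi|$ and summation by parts. For each fixed $p>0$, the sum $\sum_k\psi_k^p$ is bounded uniformly in $\xi$.

**Short oscillations.** Let $V_k$ be the maximum of $|S_I|$ over initial segments $I$ of $I_k$. Such a segment is a disjoint union of dyadic intervals, at most one of each length. Hence $V_k\le\sum_{d=0}^kV_{k,d}$, where $V_{k,d}^2$ is the sum of $S_I^2$ over the $2^d$ dyadic subintervals of $I_k$ of length $2^{k-d}$.

Each of these subintervals has squared multiplier at most $C2^{-3d/2}\psi_k^{1/2}$. Parseval's identity gives $\sum_k\|V_{k,d}\|^2\le C2^{-d/2}$. Minkowski's inequality then gives $\sum_k\|V_k\|^2\le C$.

**Long oscillations.** Let $F_n=S_{[L_n,E_n)}$. For $L_n\le2^k<E_n$, let $G_k=S_{[2^k,E_n)}$, and let $\mathcal A_k$ average over the translates by $0,\dots,2^k-1$. Define
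$$
Z_k=G_k-\mathcal A_kF_n=(1-\mathcal A_k)G_k-\mathcal A_k(F_n-G_k).
$$
The multipliers of $1-\mathcal A_k$ and $F_n-G_k$ are at most $C\min\{1,2^k|\xi|\}$. Those of $\mathcal A_k$ and $G_k$ are at most $C\min\{1,(2^k|\xi|)^{-1}\}$. So the multiplier of $Z_k$ is at most $C\psi_k$, and $\sum_k\|Z_k\|^2\le C$. Since the ranges $[L_n,E_n)$ are disjoint and $\sum_k\psi_k\le C$, we also have $\sum_n\|F_n\|^2\le C$.

**Combination.** Each partial sum in $H_n$ equals $F_n-G_k$ plus a sum over an initial segment of $I_k$. Thus
$$
H_n\le|F_n|+\max_k|\mathcal A_kF_n|+\max_k|Z_k|+\max_kV_k,
$$
with maxima over $L_n\le2^k<E_n$. The $L^2$ maximal ergodic theorem gives $\|\max_k|\mathcal A_kF_n|\|\le2\|F_n\|$. Square, bound the last two maxima by sums of squares, and sum over $n$. ∎

### B.10 Proof of Proposition 6.3

Call the given strategy the *base*. Set
$$
\beta=10^{-4},\qquad\theta=8\beta,\qquad g=\Bigl\lceil\frac{C_0}{\beta^2A\sqrt N}\Bigr\rceil,\qquad B=\beta Ag.
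$$
Let $D_1=0$. For $n=1,\dots,N$, let $L_n$ be the least power of two with $(D_n+1)/L_n\le\beta A$, and put $E_n=2^gL_n$ and $D_{n+1}=32E_n$. Then $L_{n+1}\ge E_n$ and
$$
g/2\le\sum_{L_n\le j<E_n}1/j\le g.
$$

**Step 1: units.** A *unit* consists of $R=\lceil(2000/(\theta A))^2\rceil$ blocks of length $\ell$. The new horizon has $U=\lceil4000E_N/(\theta A)\rceil$ units. Playing the base in a unit means running it independently in each block.

Fix an instance and a reference trajectory. Draw the random bits of the base for all blocks in advance. Let $b(t)$ be the average reward that the base would earn in unit $t$, and let $r(t)$ be that of the reference. Put $d(t)=(b(t)+A-r(t))_+$.

By hypothesis $\mathbb Eb(t)+A-r(t)\ge0$, and by independence $\mathbb E|b(t)-\mathbb Eb(t)|\le R^{-1/2}$. With bars denoting averages over units,
$$
\mathbb E\bar d\le\mathbb E\bar b+A-\bar r+\theta A/2000. \tag{9}
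$$

Condition on the base's bits until the last step. For the analysis, extend the instance and $b$ periodically. Redirect all successors in the final round to the reference's initial state, so that the reference is periodic too.

**Step 2: samplers and trials.** A stage-$n$ *sampler* uses $D_n$ units and then outputs a state. The stage-1 sampler outputs a uniform state.

A stage-$n$ *trial centered at $s$* proceeds as follows.

1. Play the base from unit $s-E_n$ through unit $s+L_n-D_n-1$.
2. Run the stage-$n$ sampler.
3. Follow the sampled trajectory from the start of unit $s+L_n$. Let $y(t)$ be its average reward in unit $t$. After unit $s+a$, compute
$$
W(a)=\sum_{j=L_n}^a\frac{y(s+j)-b(s-j)}j.
$$
4. Stop at the first $a$ for which $W(a)<-B$ or $a=E_n-1$, and call it $a^*$. The trial *passes* if $W(a^*)\ge Ag/4$.

All values $b(s-j)$ used here were observed in item 1.

The stage-$(n+1)$ sampler splits its units into 16 windows of length $2E_n$, with centers $s_1,\dots,s_{16}$. With probability $\frac12$, it runs a stage-$n$ trial in one uniformly chosen window and keeps the sampled trajectory regardless of the result. Otherwise, it runs stage-$n$ trials in the windows in order and keeps the first trajectory that passes. It follows the kept trajectory to the end of its time and outputs the state reached. If none is kept, it outputs any state.

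Let $p_n(t)$ be the probability that the stage-$n$ sampler ending just before unit $t$ outputs the reference's state. Let $q_n(s)$ be the probability that the stage-$n$ trial at $s$ passes. Let $f_n(s)\in\{0,1\}$ indicate that the reference would fail that trial. Write $\bar q,\bar f,\bar H$ for averages over $n\le N$ and one period of $s$.

**Step 3: the reference rarely fails.** Lemma 6.2 and Cauchy–Schwarz give $\bar H\le C_0/\sqrt N\le\beta B$. On the reference,
$$
W(a)\ge\sum_{j=L_n}^a\frac{A-d(s+j)}j-H_n(s).
$$
So the reference passes whenever $\sum_{L_n\le j<E_n}d(s+j)/j+H_n(s)\le B$. By Markov's inequality,
$$
\bar f\le\frac{g\bar d+\bar H}B\le\frac{\bar d}{\beta A}+\beta. \tag{10}
$$

**Step 4: trials often pass.** The first branch of the sampler always gives
$$
p_{n+1}(t)\ge\frac1{32}\sum_{i=1}^{16}p_n(s_i+L_n).
$$
Call $t$ *good* for stage $n$ if every $f_n(s_i)$ is zero and $\sum_iq_n(s_i)\le\frac12$. For good $t$, the second branch reaches each trial with conditional probability at least $\frac12$. The factor $\frac1{32}$ then improves to $\frac14$. The inequality of arithmetic and geometric means yields
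$$
\log_2p_{n+1}(t)\ge\frac1{16}\sum_i\log_2p_n(s_i+L_n)-1+3\cdot\mathbf 1\{t\text{ good}\}.
$$

Each $s_i$ is a fixed translate of $t$. By Markov's inequality, the fraction of pairs $(n,t)$ that are not good is at most $16\bar f+32\bar q$. Average over $t$ and sum over $n$. Since $p_1=1/Q$ and $p_{N+1}\le1$, we get $N\ge N(2-48\bar f-96\bar q)$. Equivalently,
$$
\bar q\ge\frac1{96}-\frac{\bar f}2. \tag{11}
$$

**Step 5: the new strategy.** At stage $n$, put $w_j=1/j$ for $L_n\le j<E_n$, and $w_{E_n}=0$. Choose a stage $n\le N$ and a cutoff $\lambda\in[L_n,E_n)$ with probability
$$
\frac{2\theta(\lambda+1)(w_\lambda-w_{\lambda+1})}{Ng}.
$$
Summation by parts shows that these probabilities total at most $2\theta(1+g)/g<1$. With the remaining probability, play the base throughout.

Given $(n,\lambda)$, choose a uniform residue class modulo $2(\lambda+1)$. At each $s$ in this class with $E_N<s\le U-E_N$, run the stage-$n$ trial restricted to the units $s-\lambda,\dots,s+\lambda$. These intervals are disjoint, and each contains all the data needed up to $a=\lambda$. Play the base in every other unit, including those left after a trial stops.

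Relative to the base, such a trial gains at least
$$
-D_n+\sum_{j=L_n}^{\min\{\lambda,a^*\}}\bigl(y(s+j)-b(s+j)\bigr).
$$
Each admissible triple $(n,\lambda,s)$ is used with probability $\theta(w_\lambda-w_{\lambda+1})/(Ng)$, and the law of $(y,a^*)$ does not depend on $\lambda$. Summing over $\lambda$, the contribution of $(n,s)$ to the expected gain is at least
$$
\frac\theta{Ng}\,\mathbb E\Bigl[-\frac{D_n}{L_n}+\sum_{j=L_n}^{a^*}\frac{y(s+j)-b(s+j)}j\Bigr]
\ \ge\ \frac\theta{Ng}\Bigl(\mathbb EW(a^*)-H_n(s)-\frac{D_n}{L_n}\Bigr).
$$
We always have $W(a^*)\ge-B-1/L_n$, and $W(a^*)\ge Ag/4$ on passing. Since $(D_n+1)/L_n\le B$, the contribution is at least
$$
\frac\theta{Ng}\Bigl(\frac{Ag}4q_n(s)-2B-H_n(s)\Bigr).
$$

Summed over $n$, this expression is at most 1 for each of the $2E_N$ excluded centers. By (10) and (11), the expected gain per unit is therefore at least
$$
\theta A\Bigl(\frac{\bar q}4-3\beta\Bigr)-\frac{2E_N}U
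\ \ge\ \theta A\Bigl(\frac1{384}-\frac\beta8-3\beta\Bigr)-\frac{\theta\bar d}{8\beta}-\frac{\theta A}{2000}
\ \ge\ \frac{3\theta A}{2000}-\bar d.
$$

**Step 6: deficit and horizon.** Add $\bar b$, average over the base's bits, and apply (9). The expected average reward is at least $\bar r-A+\theta A/1000$. So we may take $\delta=\theta/1000$.

Finally, $\ell'/\ell=RU$, and $\log E_N\le CN(g+\log(2/A))$. Together with $Ng\le C\sqrt N/A+N$, this gives the stated bound on the horizon. ∎

### B.11 Proof of Theorem 6.4

Take $Q=K^2$, adding unused states if necessary. Any strategy for horizon 1 has deficit 1. Given $A\in(0,1)$, apply Proposition 6.3 until the deficit is at most $A$. There are $O(\log(2/A))$ applications, and the reciprocals of the deficits form a geometric sequence. The final horizon $\ell$ thus satisfies
$$
\log\ell\le C\Bigl(\frac{\sqrt N}A+N\log^2\frac2A\Bigr).
$$
Choose
$$
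A=C'\frac{\sqrt N}{\log T}+2\exp\Bigl(-c'\sqrt{\log T/N}\Bigr),
$$
with $C'$ large and $c'$ small. If $A\ge1$, the theorem is trivial. Otherwise $\ell\le\sqrt T$. Running the strategy on consecutive blocks of length $\ell$ gives regret at most $AT+\sqrt T$. Since $N=\Theta(\log K)$, the theorem follows. ∎

### B.12 Proof of Corollary 6.5

If $\log K\le c\log T/(\log\log T)^2$ with $c$ small enough, the exponential term in Theorem 6.4 is at most $1/\log T$. The upper bound then matches Theorem 5.3. For fixed $k,S\ge3$, the worst-case minimax regret lies between $\mathcal R(T,3)$ and $\mathcal R(T,\max\{k,S\})$, and both are $\Theta(T/\log T)$. ∎
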